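# A Short Proof for Near-Optimal Comparison Based Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters can be learned without measuring any similarity, using only answers to questions such as *"is i closer to j or to r?"* Perrot, Esser and Ghoshdastidar (2020) proved that a semi-definite program (SDP) exactly recovers a planted clustering from few such answers, even when they are noisy and passively sampled. We give a short proof of their theorem. One identity shows that the planted solution is the unique optimum of the SDP, and one martingale controls all the noise in the similarity matrix, for triplets and quadruplets alike. The argument also saves a logarithmic factor. For a fixed number of balanced clusters and fixed noise levels, the sufficient number of comparisons drops from order $n(\ln n)^2$ to order $n\ln n$.

## 1 Introduction

Most clustering methods start from a matrix of pairwise similarities. When the data come from human judgements, this matrix is often unavailable, and the learner receives ordinal statements of one of two kinds:

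**Triplet comparison:** item $i$ resembles item $j$ more than it resembles item $r$;

**Quadruplet comparison:** the pair $\{i,j\}$ is more alike than the pair $\{r,s\}$.

We are concerned with the passive setting, in which the learner has no say in which comparisons are made.

Such data can be embedded in a Euclidean space (Agarwal et al., 2007), clustered directly (Ukkonen, 2017), or turned into a similarity matrix (Kleindessner and von Luxburg, 2017). For hierarchical clustering, exact recovery needs order $n^3$ passive triplets in the worst case (Emamjomeh-Zadeh and Kempe, 2018), and the planted-model guarantee of Ghoshdastidar et al. (2019) uses order $n^{3.5}\ln n$ passive quadruplets. Perrot et al. (2020) showed that flat planted clusters are much cheaper to learn. They introduced two additive similarities, AddS-3 and AddS-4, and proved that an SDP applied to either one recovers a fixed number of balanced clusters from order $n(\ln n)^2$ comparisons.

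**Motivation for a new proof.** The original proof is the only one we know of, and it is long. Its deterministic part builds a dual certificate, checks the optimality conditions, and then proves uniqueness by a separate argument. Its probabilistic part consists of eight tail estimates, covering two statistics, two sources of noise and two kinds of comparison. These rely on equitable colourings of dependency graphs (Janson and Ruciński, 2002) and on a truncation of the matrix entries.

**One identity for the SDP.** We write the gap in objective value between the planted solution and any feasible matrix as a sum of non-negative terms. Optimality and uniqueness can both be read from this formula.

**One martingale for the noise.** We view comparisons as the edges of a regular graph whose vertices are the pairs of items. Revealing first the latent similarities and then the answers gives a martingale whose bounds depend on this graph only through its degree. This single estimate replaces all eight, with no colouring or truncation. The only non-elementary tool is the martingale form of the matrix Bernstein inequality, whose form for independent sums is used in the original proof.

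## 2 Background and planted model

We use the model of Perrot et al. (2020), in a notation that covers both kinds of comparison. There are $n\ge3$ items, and the letters $e,f$ denote unordered pairs of distinct items. Each pair $e$ has a hidden similarity $w_e\in\mathbb R$. For $e\ne f$, we write $e\sim f$ when the two pairs may be compared, and we call $\{e,f\}$ a *comparison*. Every pair takes part in the same number $d$ of comparisons:

$$
\begin{aligned}
&\text{Triplets:} && e\sim f \text{ if } e \text{ and } f \text{ share an item}, && d=2(n-2);\\
&\text{Quadruplets:} && e\sim f \text{ for all } e\neq f, && d=\tbinom n2-1 .
\end{aligned}
$$

**Sampling and crowd noise.** Fix $p,\epsilon\in(0,1]$. Each comparison carries a variable $\xi_{ef}=\xi_{fe}$. It equals $0$ (not observed) with probability $1-p$, equals $1$ (answered correctly) with probability $p(1+\epsilon)/2$, and equals $-1$ (answered wrongly) otherwise. These variables are independent of one another and of the similarities. The learner sees

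$$
y_{ef}=\xi_{ef}\operatorname{sign}(w_e-w_f)=-y_{fe}.
$$

The observed answers form a set $\mathcal T$ of triplets or $\mathcal Q$ of quadruplets, whose size we denote by $m$. We also write $q=pd$ for the expected number of observed comparisons that involve a given pair.

**Planted clusters.** The items are split into unknown clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$, the smallest size being $n_{\min}$. Let $\psi_i$ be the index of the cluster of $i$, and set $z_{\{i,j\}}=1$ if $\psi_i=\psi_j$ and $z_{\{i,j\}}=0$ otherwise. The $w_e$ are independent, with law $F_{in}$ if $z_e=1$ and $F_{out}$ if $z_e=0$. Neither law has atoms, and a draw from $F_{in}$ exceeds an independent draw from $F_{out}$ with probability $(1+\delta)/2$, where $\delta\in(0,1]$. It follows that

$$
\mathbf E[y_{ef}]=p\epsilon\delta\,(z_e-z_f). \tag{1}
$$

**Notation.** We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The spectral norm is $\|A\|_2$, the largest absolute value of an entry is $\|A\|_{\max}$, and $\mathbf 1$ is the all-ones vector.

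## 3 A direct analysis of similarity based clustering

Let $Z\in\{0,1\}^{n\times k}$ have the cluster indicators as its columns, and let $X^*$ be the orthogonal projection onto their span. Thus $X^*_{ij}=1/n_{\psi_i}$ if $\psi_i=\psi_j$, and $X^*_{ij}=0$ otherwise. Given a symmetric similarity matrix $S$, one estimates $X^*$ by a trace-penalised form of the relaxation of Peng and Wei (2007), studied by Bunea et al. (2016) and Yan et al. (2018):

$$
\max_X\ \langle S-\lambda I,X\rangle\qquad\text{s.t.}\quad X\ge0,\quad X\succeq0,\quad X\mathbf 1=\mathbf 1. \tag{SDP-$\lambda$}
$$

Here $X$ is symmetric, and $X\ge0$ is meant entrywise. The matrix $X^*$ is feasible, and the next result gives a condition under which it beats every other feasible matrix.

**Proposition 1 (A criterion for exact recovery).** *Suppose that*

$$
S-\lambda I=\Delta\, ZZ^T-u\mathbf 1^T-\mathbf 1u^T-M,
$$

*where $\Delta>0$, $u\in\mathbb R^n$, and $M$ is positive definite with $\|MZ\|_{\max}<\Delta n_{\min}/6$. Then $X^*$ is the unique optimal solution of SDP-$\lambda$.*

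The proof, in Appendix A, splits $M$ along the projection $X^*$. The idea of splitting the noise in this way and comparing objective values directly comes from Bunea et al. (2016); see also Royer (2017, Lemma 4). We place the penalty $\lambda I$ inside $M$ before splitting. This gives an exact formula and removes the need for any estimate on the trace of $X$. The two terms of the formula correspond to the two matrix multipliers in the certificates of Yan et al. (2018) and Perrot et al. (2020), but no duality is used.

## 4 Recovery from passive comparisons

**Additive similarities.** Score each pair by the number of comparisons it wins, minus the number it loses:

$$
S_{ij}=S_e=\sum_{f\sim e}y_{ef}\quad\text{for } e=\{i,j\},\qquad\qquad S_{ii}=0. \tag{AddS}
$$

For triplets, $y_{\{i,j\}\{i,r\}}=\mathbb I_{\{(i,j,r)\in\mathcal T\}}-\mathbb I_{\{(i,r,j)\in\mathcal T\}}$, so $S$ is the matrix AddS-3 of Perrot et al. (2020). For quadruplets, $y_{\{i,j\}\{r,s\}}=\mathbb I_{\{(i,j,r,s)\in\mathcal Q\}}-\mathbb I_{\{(r,s,i,j)\in\mathcal Q\}}$, so $S$ is their AddS-4.

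**Theorem 1 (Exact recovery with AddS-3 and AddS-4).** *Set $c_3=220$, $c_4=1/12$, $c_1=c_3/c_4$ and $c_2=c_1^2$. Let $S$ be AddS-3 with $m=|\mathcal T|$, or AddS-4 with $m=|\mathcal Q|$, and assume that*

$$
c_1\frac{\sqrt{n\ln n}}{n_{\min}}<\delta\le1. \tag{2}
$$

*Then the following holds with probability at least $1-\frac1n$. If*

$$
m>c_2\frac{n^3\ln n}{\epsilon^2\delta^2n_{\min}^2}, \tag{3}
$$

*then $X^*$ is the unique optimal solution of SDP-$\lambda$ for every $\lambda$ such that*

$$
c_3\max\left\{\sqrt{m\frac{\ln n}{n}},\ m\epsilon\sqrt{\frac{\ln n}{n^3}}\right\}<\lambda<c_4\,m\frac{\epsilon\delta n_{\min}}{n^2}. \tag{4}
$$

*Under (2) and (3), such values of $\lambda$ exist.*

The proof is in Appendix B, and the constants have not been optimised. We first check that this statement contains the original one.

**Remark 1 (The theorem of Perrot et al.).** Theorem 1 of Perrot et al. (2020) is the statement above, with unspecified absolute constants and two changes. It has $(\ln n)^2$ in place of $\ln n$ in (3), and a third term $(\ln n)^2$ in the maximum in (4). Both changes strengthen the hypotheses, so their recovery claim follows with our constants. Their narrower interval is also non-empty. Indeed, $\epsilon\delta n_{\min}\le n$, so their condition on $m$ gives

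$$
c_4\,m\frac{\epsilon\delta n_{\min}}{n^2}>c_4c_2\frac{n(\ln n)^2}{\epsilon\delta n_{\min}}\ge c_3(\ln n)^2 .
$$

**Remark 2 (The remaining logarithm is necessary).** For fixed $k,\epsilon,\delta$ and balanced clusters, (3) asks for order $n\ln n$ comparisons. To see that this order cannot be lowered, take two clusters of equal size and let $n\to\infty$ with $\mu=\mathbf E[m]\le\frac18n\ln n$, so that $p\to0$.

A comparison involves at most four items. By symmetry, a given item lies in $a\le 4\mu/(pn)$ comparisons, and two given items lie together in $b\le12\mu/(pn(n-1))$ of them. The number $U$ of items of one cluster that are never observed therefore satisfies

$$
\mathbf E[U]=\tfrac n2(1-p)^a\ge n^{1/2-o(1)},\qquad \frac{\mathbf E[U(U-1)]}{\mathbf E[U]^2}\le(1-p)^{-b}\to1 .
$$

By Chebyshev's inequality, each cluster contains an unobserved item with probability tending to one. Exchanging these two items preserves $S$ but changes $X^*$, so there is no $\lambda$ for which $X^*$ is the unique optimum.

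## 5 Conclusion

Exact recovery from additive similarities rests on two facts. The expected similarity matrix is a multiple of $ZZ^T$, up to a small diagonal and terms that are constant on the feasible set. Moreover, each comparison affects only two pairs, which keeps the fluctuations small. These facts give the theorem of Perrot et al. (2020) for triplets and quadruplets at once, with one logarithm fewer.

## References

S. Agarwal, J. Wills, L. Cayton, G. Lanckriet, D. Kriegman, and S. Belongie. Generalized non-metric multidimensional scaling. In *AISTATS*, 2007.

F. Bunea, C. Giraud, M. Royer, and N. Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100, 2016.

E. Emamjomeh-Zadeh and D. Kempe. Adaptive hierarchical clustering using ordinal queries. In *SODA*, 2018.

D. Ghoshdastidar, M. Perrot, and U. von Luxburg. Foundations of comparison-based hierarchical clustering. In *NeurIPS*, 2019.

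S. Janson and A. Ruciński. The infamous upper tail. *Random Structures & Algorithms*, 20(3):317–342, 2002.

M. Kleindessner and U. von Luxburg. Kernel functions based on triplet comparisons. In *NeurIPS*, 2017.

A. Mandal, M. Perrot, and D. Ghoshdastidar. A revenue function for comparison-based hierarchical clustering. *Transactions on Machine Learning Research*, 2023.

R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18(1):186–205, 2007.

M. Perrot, P. M. Esser, and D. Ghoshdastidar. Near-optimal comparison based clustering. In *NeurIPS*, 2020. arXiv:2010.03918.

M. Royer. Adaptive clustering through semidefinite programming. arXiv:1705.06615, 2017.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

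J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

A. Ukkonen. Crowdsourced correlation clustering with relative distance comparisons. arXiv:1709.08459, 2017.

B. Yan, P. Sarkar, and X. Cheng. Provable estimation of the number of blocks in block models. In *AISTATS*, 2018.

## Appendix A. Proof of Proposition 1

Put $\Pi=I-X^*$ and $B=2MX^*-X^*MX^*$, so that

$$
M=\Pi M\Pi+\tfrac12(B+B^T).
$$

The entry $(MX^*)_{ij}=(MZ)_{i\psi_j}/n_{\psi_j}$ depends on $j$ only through $\psi_j$, and its absolute value is less than $\Delta/6$. Multiplying by $X^*$ on the left averages rows. Hence $|B_{ij}|<\Delta/2$ for all $i,j$, and $B_{ij}=B_{ii}$ whenever $\psi_i=\psi_j$.

**Optimality.** Let $X$ be feasible. Since the rows of $X$ and $X^*$ sum to one, the matrix $u\mathbf 1^T+\mathbf 1u^T$ is orthogonal to $X^*-X$, and

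$$
\langle ZZ^T,X^*-X\rangle=\sum_{\psi_i\ne\psi_j}X_{ij},\qquad
\langle B,X^*\rangle=\sum_iB_{ii}=\sum_{i,j}B_{ii}X_{ij}.
$$

Together with $\Pi X^*=0$, these give

$$
\langle S-\lambda I,\,X^*-X\rangle=\langle M,\Pi X\Pi\rangle+\sum_{\psi_i\ne\psi_j}(\Delta+B_{ij}-B_{ii})\,X_{ij}. \tag{5}
$$

The first term is non-negative because $M\succ0$ and $\Pi X\Pi\succeq0$. The second is non-negative because $X\ge0$ and every coefficient is strictly positive.

**Uniqueness.** If (5) is zero, then $\Pi X\Pi=0$, and $X_{ij}=0$ whenever $\psi_i\neq\psi_j$. The second property and $X\mathbf 1=\mathbf 1$ give $XZ=Z$, hence $XX^*=X^*X=X^*$. Therefore $0=\Pi X\Pi=X-X^*$. $\square$

## Appendix B. Proof of Theorem 1

We compute $\mathbf E[S]$, bound the noise $N=S-\mathbf E[S]$, and apply Proposition 1. Note that (2) forces $n\ge n_{\min}>c_1>12$.

We use the following inequality. It goes back to Oliveira (2009), and the form below is Theorem 1.2 of Tropp (2011) applied to the martingale and to its negative.

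**Matrix Freedman inequality.** *Let $K_1,\dots,K_T$ be martingale differences with values in the symmetric $h\times h$ matrices, for a filtration $(\mathcal F_s)$. Suppose that, almost surely, $\|K_s\|_2\le R$ for all $s$ and $\sum_s\mathbf E[K_s^2\mid\mathcal F_{s-1}]\preceq\sigma^2I$. Then, for $t>0$,*

$$
\mathbf P\Big(\Big\|\sum_sK_s\Big\|_2\ge t\Big)\le2h\exp\left(-\frac{t^2/2}{\sigma^2+Rt/3}\right).
$$

**Computation of $\mathbf E[S]$.** For $e=\{i,j\}$, equation (1) gives $\mathbf E[S_e]=p\epsilon\delta\big(dz_e-\sum_{f\sim e}z_f\big)$. The last sum equals $(n_{\psi_i}-1)+(n_{\psi_j}-1)-2z_e$ for triplets, and $\sum_\ell\binom{n_\ell}2-z_e$ for quadruplets. Thus $\mathbf E[S_{ij}]=\Delta z_e-u_i-u_j$, where

$$
\begin{aligned}
&\text{Triplets:}&&\Delta=2p\epsilon\delta(n-1),&&u_i=p\epsilon\delta(n_{\psi_i}-1);\\
&\text{Quadruplets:}&&\Delta=p\epsilon\delta\tbinom n2,&&u_i=\tfrac12p\epsilon\delta\textstyle\sum_\ell\binom{n_\ell}2 .
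\end{aligned}
$$

In both cases $\Delta\ge\epsilon\delta q$ and $0\le2u_i\le\Delta$. Since $S_{ii}=0$,

$$
\mathbf E[S]=\Delta\,ZZ^T-u\mathbf 1^T-\mathbf 1u^T-D, \tag{6}
$$

where $D$ is diagonal with entries $\Delta-2u_i\in[0,\Delta]$.

**Upper bound for the noise.** Define

$$
\tau=\max\big\{\sqrt{qn\ln n},\ \epsilon q\sqrt{n\ln n},\ \ln n\big\}.
$$

**Lemma 1 (Concentration of additive similarities).** *Let $(A_e)$ be fixed symmetric $h\times h$ matrices with $\|A_e\|_2\le1$ and $\sum_eA_e^2\preceq nI$. Then*

$$
\mathbf P\Big(\Big\|\sum_eN_eA_e\Big\|_2\ge20\tau\Big)\le\frac{2h}{n^4}.
$$

The proof uses the standard exposure martingale from the method of bounded differences (see Tropp, 2012, Section 7). The separation of the two sources of noise follows Perrot et al. (2020). A scalar form of the rearrangement in (7) appears in Mandal et al. (2023, Theorem 1).

*Proof.* Put $H_{ef}=A_e-A_f$. Then $\|H_{ef}\|_2\le2$ and $H_{ef}^2\preceq2A_e^2+2A_f^2$, the difference being $(A_e+A_f)^2$. Since $y_{fe}=-y_{ef}$ and each pair lies in $d$ comparisons,

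$$
\sum_eS_eA_e=\sum_{\{e,f\}}y_{ef}H_{ef},\qquad\qquad V:=\sum_{\{e,f\}}H_{ef}^2\preceq2dnI, \tag{7}
$$

where $\{e,f\}$ runs once over all comparisons. Reveal the $w_e$ one at a time, and then the $\xi_{ef}$ one at a time. The conditional expectations of $\sum_eS_eA_e$ form a martingale whose increments add up to $\sum_eN_eA_e$.

*Revealing $w_e$.* During this first phase, the conditional mean of each answer lies in $[-p\epsilon,p\epsilon]$. By independence, it changes only when one of the two similarities being compared is revealed. The increment is therefore $K=\sum_{f\sim e}a_fH_{ef}$, with random coefficients $|a_f|\le2p\epsilon$. So $\|K\|_2\le4\epsilon q$, and by Cauchy–Schwarz,

$$
\|Kx\|^2\le4p^2\epsilon^2d\sum_{f\sim e}\|H_{ef}x\|^2\ \text{ for all }x,\qquad\text{that is,}\qquad K^2\preceq4p^2\epsilon^2d\sum_{f\sim e}H_{ef}^2 .
$$

Summed over $e$, these deterministic bounds give $8p^2\epsilon^2d\,V$.

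*Revealing $\xi_{ef}$.* The increment is $(\xi_{ef}-p\epsilon)\operatorname{sign}(w_e-w_f)H_{ef}$. Its norm is at most $4$, and its conditional second moment is $\operatorname{Var}(\xi_{ef})H_{ef}^2\preceq pH_{ef}^2$. Summed over all comparisons, these bounds give $pV$.

By (7), the conditional second moments add up to at most $(16\epsilon^2q^2n+2qn)I$, and every increment has norm at most $4\max\{\epsilon q,1\}$. We may thus apply the matrix Freedman inequality with $\sigma^2=18\tau^2/\ln n$ and $R=4\tau/\ln n$. At $t=20\tau$, the exponent is $-\frac{200}{18+80/3}\ln n\le-4\ln n$. $\square$

We use the lemma with two choices of $(A_e)$.

- Let $A_{\{i,j\}}$ be the $n\times n$ matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\sum_eA_e^2=(n-1)I$ and $\sum_eN_eA_e=N$.
- For an item $i$ and a cluster $\mathcal C_\ell$, take $h=1$. Let $A_e=1$ if $e=\{i,j\}$ for some $j\in\mathcal C_\ell\setminus\{i\}$, and $A_e=0$ otherwise. Then $\sum_eA_e^2\le n$ and $\sum_eN_eA_e=(NZ)_{i\ell}$.

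By a union bound, except with probability $2(n+nk)/n^4\le\frac1{2n}$,

$$
\|N\|_2<20\tau\qquad\text{and}\qquad\|NZ\|_{\max}<20\tau. \tag{8}
$$

**The interval for $\lambda$ in terms of $m$.** The count $m$ is binomial with mean $\mu=qn(n-1)/4$. By Chebyshev's inequality, except with probability $\mu/(\mu/2+n)^2\le\frac1{2n}$,

$$
|m-\mu|<\mu/2+n. \tag{9}
$$

So (8) and (9) hold together with probability at least $1-\frac1n$. We work on this event and assume (3) and (4).

Condition (3) gives $m\ge4n\ln n\ge4n$. Hence (9) yields $m/2\le\mu\le5m/2$, and so

$$
2m/n^2\le q\le11m/n^2 .
$$

Also $\ln n\le\sqrt{m\ln n/n}$. It follows that $\tau$ is at most $11$ times the maximum in (4), and that $\Delta\ge2\epsilon\delta m/n^2$. Therefore (4) implies

$$
20\tau<\lambda<\frac{\Delta n_{\min}}{24}. \tag{10}
$$

By (6), the matrix $S-\lambda I$ has the form required in Proposition 1, with $M=\lambda I+D-N$. By (8) and (10), $M$ is positive definite and

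$$
\|MZ\|_{\max}\le2\lambda+\Delta<\frac{\Delta n_{\min}}{12}+\Delta\le\frac{\Delta n_{\min}}6 .
$$

Hence $X^*$ is the unique optimal solution of SDP-$\lambda$.

Finally, since $c_1=c_3/c_4$ and $c_2=c_1^2$, the upper end of (4) exceeds $c_3\sqrt{m\ln n/n}$ by (3), and exceeds $c_3m\epsilon\sqrt{\ln n/n^3}$ by (2). The interval is therefore non-empty. $\square$
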